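\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\cb}[1]{{\boldsymbol{#1}}}
\newcommand{\bR}{\cb{R}} \newcommand{\bM}{\cb{M}} \newcommand{\bQ}{\cb{Q}}
\newcommand{\bI}{\cb{I}} \newcommand{\bA}{\cb{A}} \newcommand{\bH}{\cb{H}}
\newcommand{\bW}{\cb{W}} \newcommand{\bZ}{\cb{Z}} \newcommand{\bN}{\cb{N}}
\newcommand{\bw}{\cb{w}} \newcommand{\bx}{\cb{x}} \newcommand{\bmm}{\cb{m}}
\newcommand{\bh}{\cb{h}} \newcommand{\bq}{\cb{q}} \newcommand{\bv}{\cb{v}}
\newcommand{\bg}{\cb{g}} \newcommand{\bd}{\cb{d}} \newcommand{\be}{\cb{e}}
\newcommand{\bxi}{\cb{\xi}} \newcommand{\bet}{\cb{\eta}} \newcommand{\bnu}{\cb{\nu}}
\newcommand{\bth}{\cb{\theta}} \newcommand{\bdel}{\cb{\delta}}
\newcommand{\E}{\mathbb{E}} \newcommand{\Sg}{\mathsf{S}} \newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn} \DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov} \DeclareMathOperator{\soft}{soft}
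\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Transient Performance of Zero-Attracting LMS\\ and Accuracy of Its Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning curves of the zero-attracting least-mean-square (ZA-LMS) algorithm are commonly predicted by treating its weights as Gaussian. We determine how far this prediction can be from the truth. The regressors are i.i.d.\ Gaussian with any positive definite covariance of unit diagonal, the noise is Gaussian, and the step size times the filter length is below a universal constant. Nothing is assumed about the distribution of the weights. We prove that the time-averaged excess mean-square errors of the algorithm and of the Gaussian model obey the same explicit law, up to universal factors and an explicit additive term. The factors do not depend on the filter length, the eigenvalue spread, the system or the regularization. The additive term cannot be dropped. In steady state, for vanishing step size and regularization proportional to its square root, the worst-case ratio between the true and predicted errors is exactly of the order of the square root of the eigenvalue spread, in both directions.
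\end{abstract}

\section{Introduction}

Many systems that have to be identified online, such as echo paths and multipath channels, have long impulse responses with few significant taps. ZA-LMS~\cite{CGH} exploits this structure by adding a subgradient of the $\ell_1$-norm to the LMS update. Because of the resulting sign function, the equations for the first two moments of the weights are not closed.

The usual remedy is to suppose that the weights are Gaussian~\cite{Shi,Su,Zhang}. Chen, Richard, Song and Brie~\cite{CRSB} took this approach to its conclusion. Assuming that pairs of weights are jointly Gaussian, they evaluated every expectation and obtained a closed recursion for arbitrary input covariance. We call it the \emph{Gaussian model}. Its support comes from histograms and simulations. A small step size does not justify it: in the diffusion approximation, a strongly attracted tap is a Brownian motion with dry friction, whose equilibrium is a Laplace distribution~\cite{Caughey}. Two questions thus remain. What is the actual learning curve of ZA-LMS, and how wrong can the Gaussian model be?

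To our knowledge, existing rigorous results answer neither question when the regressor has correlated entries. The long-filter limit of~\cite{WML} is exact, but it is proved for white regressors and Lipschitz attractors. The Gaussian model is a form of statistical linearization~\cite{Booton}, and error estimates for such methods, as in~\cite{Leparoux}, require a drift with bounded derivative. For Langevin dynamics the same closure is Gaussian variational inference~\cite{Lambert}, whose accuracy is known for smooth, nearly Gaussian targets~\cite{KR}. ZA-LMS has a discontinuous drift, and its gradient noise is not isotropic.

We answer both questions at the level of orders of magnitude, for i.i.d.\ Gaussian regressors of unit power, Gaussian noise, and step sizes up to a constant over the filter length. Theorem~\ref{th:main} gives the time-averaged learning curve as a noiseless transient plus a spectral noise floor, up to universal factors and an explicit additive term, and shows that the Gaussian model obeys the same law. Theorem~\ref{th:worst} concerns the steady state at vanishing step size. It shows that the worst-case error of the model is a factor of order $\sqrt\kappa$, where $\kappa$ is the eigenvalue spread. The proofs start from the classical energy method for monotone operators~\cite{Brezis}. The new ingredient is a comparison process for which a single inequality gives both upper and lower bounds, with no dependence on the conditioning.

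\smallskip
\noindent\textbf{Notation.} Vectors and matrices are boldface, and their entries are written $u_i$ and $R_{ij}$ or $[\cdot]_{ij}$. We set $\langle\cb u,\bv\rangle_R=\cb u^\top\bR\bv$, with norm $\|\cdot\|_R$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\circ$ is the entrywise product. Scalar functions act entrywise, and $\sgn0=0$. The letters $c,C$ denote positive universal constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

\section{Problem formulation, ZA-LMS and its Gaussian model}

The data satisfy $y_n=\bx_n^\top\bw^\star+z_n$ with $\bw^\star\in\mathbb R^L$ unknown. With a step size $\mu>0$ and a regularization parameter $\lambda>0$, ZA-LMS is
\begin{equation}\label{eq:za}
\bw_{n+1}=\bw_n+\mu\,(y_n-\bx_n^\top\bw_n)\,\bx_n-\mu\lambda\sgn\bw_n .
\end{equation}
Its excess mean-square error (EMSE) is $J_n=\E\|\bw_n-\bw^\star\|_R^2$, where $\bR=\E\,\bx_n\bx_n^\top$.

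The model of~\cite{CRSB} propagates a mean and a covariance as follows. Take a Gaussian vector with the current moments, apply one step of~\eqref{eq:za} with independent data, and keep the first two moments of the result. Only pairs of entries enter this calculation. We denote the predicted EMSE by $\hat J_n$.

\section{Transient behavior of ZA-LMS and of its model}

\subsection{Statistical assumptions}
The following assumptions hold throughout.
\begin{itemize}
\item[\textbf{A1:}] The regressors $\bx_n$ are i.i.d.\ $\mathcal N(\cb 0,\bR)$, with $\bR>0$ and $R_{ii}=1$.
\item[\textbf{A2:}] The noise $z_n$ is i.i.d.\ $\mathcal N(0,\sigma_z^2)$, with $\sigma_z>0$, and is independent of the regressors.
\end{itemize}
Under A1, the independence assumption of~\cite{CRSB} holds exactly. A constant diagonal is what a stationary input produces, and its value is a normalization. The eigenvalues of $\bR$ are $r_1,\dots,r_L$, and $\kappa=r_{\max}/r_{\min}$. Note that $r_{\min}\le1$, $r_{\max}\le L$, and $[\bR\cb u]_i^2\le\|\cb u\|_R^2$ for every $\cb u$.

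\subsection{Mean-square error behavior}
Define the noise level and the noise floor by
\begin{equation}\label{eq:F}
T=\frac{\mu\sigma_z^2}{2},\qquad F=T\sum_{k=1}^L\frac{r_k^2}{r_k+\lambda^2/T}.
\end{equation}
The noiseless trajectory starts from $\bmm_0=\bw_0$ and follows the soft-thresholding iteration
\begin{equation}\label{eq:ista}
\bmm_{n+1}=\soft_{\mu\lambda}\big(\bmm_n-\mu\bR(\bmm_n-\bw^\star)\big)
=\bmm_n-\mu\bR(\bmm_n-\bw^\star)-\mu\lambda\bh_n ,
\end{equation}
where $\soft_t(u)=(|u|-t)_+\sgn u$. The second equality defines $\bh_n$, which is a subgradient of $\|\cdot\|_1$ at $\bmm_{n+1}$. Put $B_n=\|\bmm_n-\bw^\star\|_R^2$. For a horizon $n$ and a forgetting rate $\beta\ge0$, let $\overline f$ be the average of $f_0,\dots,f_{n-1}$ with weights proportional to $(1-\mu\beta)^{n-1-k}$. Finally, set
\[
\Delta=T\,\overline{\|\bh\|_1}+\mu L\lambda^2 .
\]

\begin{theorem}\label{th:main}
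There is a universal $c_0>0$ with the following property. Assume A1--A2, and start the algorithm and the model from the same deterministic $\bw_0$. If $\mu L\le c_0$, $\mu n\ge1/c_0$ and $0\le\beta\le c_0r_{\min}$, then
\begin{equation}\label{eq:main}
\overline J+\Delta\;\asymp\;\overline B+F+\Delta\;\asymp\;\overline{\hat J}+\Delta .
\end{equation}
Moreover $\big(\overline J^{\,1/2}-\overline B^{\,1/2}\big)^2\lesssim F+\Delta+\mu L\overline B$, and the same holds for $\hat J$.
\end{theorem}

For small steps, the steady-state EMSE of LMS is about $T\sum_kr_k=TL$. In~\eqref{eq:F}, the attractor reduces the share of mode $k$ by the factor $r_k/(r_k+\lambda^2/T)$. This spectral description holds although the attractor acts on taps and not on modes.

The term $T\|\bh\|_1$ is the EMSE of an LMS filter with $\|\bh\|_1$ taps. Suppose that $\bw^\star$ has a support $S$ of size $s$. If $\bR=\bI$ and $\bw_0=\cb0$, then $\|\bh_n\|_1\le s$ for all $n$. For the autoregressive covariance $R_{ij}=a^{|i-j|}$, $0\le a<1$, the limit of $\|\bh_n\|_1$ is at most $s(1+a)/(1-a)$. To see this, minimize $\frac12\|\bw-\bw^\star\|_R^2+\lambda\|\bw\|_1$ over vectors supported on $S$, with subgradient $\bh_S$, and put $\bh=\bR_{\cdot S}\bR_{SS}^{-1}\bh_S$. An entry at distances $k,l\le\infty$ from its two neighbors in $S$ combines their values with nonnegative coefficients. These are at most $a^k$ and $a^l$, and their sum is $(a^k+a^l)/(1+a^{k+l})\le1$. Hence $\bh$ certifies the unrestricted minimizer, to which~\eqref{eq:ista} converges. In both examples the bound does not involve $L$.

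We now prove the theorem in three steps.

\subsection{A common form for the algorithm and the model}
In all lemmas and proofs, weights are divided by $\sqrt T$, and $J$, $B$, $F$, $\Delta$ are divided by $T$. We put
\[
\bth=\bw^\star/\sqrt T,\qquad \gamma=\lambda/\sqrt T,\qquad \epsilon=\mu L .
\]
For the algorithm, let $\Sg u=\sgn u$ and $\zeta_n=z_n/\sigma_z$. For the model, let $\zeta_n=1$ and let $\Sg u$ be the affine regression of $\sgn u$ on the Gaussian variable $u$, as in~\cite{Booton}. In both cases
\begin{equation}\label{eq:S}
\E(\Sg u)^2\le1,\qquad \E\{v\,\Sg u\}=\E\{v\sgn u\},
\end{equation}
where, for the model, $v$ is any variable jointly Gaussian with $u$.

\begin{lemma}\label{lem:form}
The scaled weights of the algorithm satisfy
\begin{equation}\label{eq:W}
\bW_{n+1}=\bW_n-\mu\big[\bR(\bW_n-\bth)+\gamma\,\Sg\bW_n\big]+\sqrt{2\mu}\,\zeta_n\bx_n+\bnu_n .
\end{equation}
So does a Gaussian process whose moments are those of the model. In both cases $\bnu_n$ is centered given the past and is uncorrelated with $\zeta_n\bx_n$. Its entries have variance at most $\mu^2(2J_n+\gamma^2)$, where $J_n=\E\|\bW_n-\bth\|_R^2$.
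\end{lemma}

\noindent The proof is in Appendix~A. From here on, $\bW_n$ is either of the two systems, $J_n$ is its EMSE, and $V_n=\E\|\bW_n-\E\bW_n\|_R^2$.

\subsection{A comparison process}
Let $\bN(t)$ be a Brownian motion with covariance $2\bR t$, independent of $(\zeta_n)$. With $t_n=\mu\sum_{k<n}\zeta_k^2$, we realize the regressors through
\[
\sqrt{2\mu}\,\zeta_n\bx_n=\bN(t_{n+1})-\bN(t_n).
\]
We split this noise into a part absorbed by the LMS feedback and a part absorbed by the attractor. Let $\omega=(50\gamma)^2$ and
\[
\bM=\bR(\bR+\omega\bI)^{-1},\quad \bR^\circ=(\bI-\bM)^2\bR,\quad \bQ=\bM\bR(\bI-\bM),\quad F_0=\tr\bR\bM .
\]
Then $F/2500\le F_0\le F$. The Brownian motion $\bN^\circ=(\bI-\bM)\bN$ has covariance $2\bR^\circ t$. Given piecewise constant functions $a_i(t)\in[0,1]$, define
\begin{equation}\label{eq:aux}
\begin{gathered}
d\bq=-(\bR+\omega\bI)\bq\,dt+d\bN,\qquad d\xi_i=-\gamma a_i^2\,\Sg\xi_i\,dt+a_i\,dN_i^\circ,\\
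\bv=\bM\bq,\qquad \bet=\bxi+\bv .
\end{gathered}
\end{equation}
Note that $d\bv=-\bR\bq\,dt+\bM\,d\bN$. The initial values $\bq(0),\xi_1(0),\dots,\xi_L(0)$ are independent of one another and of everything else, and have the invariant laws. Thus $\bq(t)\sim\mathcal N(\cb0,\bM)$. With $s_i=R_{ii}^\circ/\gamma$, the law of $\xi_i(t)$ is Laplace with scale $s_i$ for the algorithm, and $\mathcal N(0,\pi s_i^2/2)$ for the model. The factor $a_i$ only changes the speed of $\xi_i$ and preserves this law. In both cases $\xi_i$ is symmetric, $\E|\xi_i|=s_i$, $\E\xi_i^2\le2s_i^2$, and its density is at most $1/(2s_i)$.

\begin{lemma}\label{lem:aux}
Let the functions $a_i$ be deterministic, and put $d_i=[\bR\bM]_{ii}/50$. At all times $t,t'$,
\begin{gather}
\E\|\bq\|_R^2=F_0,\qquad \E\|\bet\|_R^2+\E\|\bxi\|^2+\E\|\bv\|^2\lesssim F_0,\label{eq:size}\\
\gamma\big|\E\{v_i(t)\sgn\xi_i(t')\}\big|\le3d_i,\qquad \gamma\E|\eta_i|\le\gamma\E|\xi_i|+4d_i\le2 .\label{eq:tap}
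\end{gather}
\end{lemma}

\noindent The proof is in Appendix~B.

\subsection{A dissipation inequality}
Call a deterministic sequence $(\bmm_n,\bh_n)$ a \emph{reference} if $\|\bh_n\|_\infty\le1$ and
\[
\bmm_{n+1}=\bmm_n-\mu[\bR(\bmm_n-\bth)+\gamma\bh_n].
\]
To a reference we attach $\bZ_n=\bW_n-\bmm_n$ and
\[
D_n=\E\|\bZ_n\|_R^2,\qquad B_n=\|\bmm_n-\bth\|_R^2,\qquad
G_n=\|\bh_n\|_1+\gamma\big(\|\bmm_n\|_1-\bh_n^\top\bmm_n\big)+\epsilon(B_n+\gamma^2).
\]

\begin{lemma}\label{lem:diss}
Let $\epsilon\le c$. Let $\bW_0$ be square integrable and independent of the data, and Gaussian in the case of the model. For every reference there are numbers $0\le\cE_n\le2\E\|\bZ_n\|^2+CF_0$ such that
\begin{equation}\label{eq:diss}
\frac{\cE_{n+1}-\cE_n}{\mu}+D_n+F_0\le C\sqrt{V_nF_0}+CG_n .
\end{equation}
\end{lemma}

\noindent The proof is in Appendix~C. Both $D_n$ and $F_0$ appear on the left, which is why the inequality bounds the fluctuations from both sides.

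\begin{proof}[Proof of Theorem~\ref{th:main}]
Use the reference~\eqref{eq:ista}, for which $\bZ_0=\cb0$. Summation by parts shows that the average of $(\cE_{k+1}-\cE_k)/\mu$ is at least
\[
-\frac{\cE_0}{\mu\sum_{k<n}(1-\mu\beta)^k}-\beta\,\overline\cE\;\ge\;-2c_0\overline D-Cc_0F_0 .
\]
We used that the denominator is at least $\frac12\min(\mu n,1/\beta)$, and that $\E\|\bZ_k\|^2\le D_k/r_{\min}$. For small $c_0$, averaging~\eqref{eq:diss} therefore gives $\overline D+F\lesssim(\overline VF)^{1/2}+\overline G$. Since $V_k\le D_k$,
\begin{equation}\label{eq:two}
\overline D\lesssim F+\overline G,\qquad F\lesssim\overline V+\overline G .
\end{equation}
Next, $\|\bmm_{k+1}\|_1=\bh_k^\top\bmm_{k+1}$, so that
\[
\gamma(\|\bmm_k\|_1-\bh_k^\top\bmm_k)\le2\gamma\|\bmm_{k+1}-\bmm_k\|_1\le2\gamma\epsilon(\sqrt{B_k}+\gamma).
\]
Hence $\overline G\lesssim\Delta+\epsilon\overline B$. The triangle inequality gives $|\overline J^{\,1/2}-\overline B^{\,1/2}|\le\overline D^{\,1/2}$. With the first bound in~\eqref{eq:two}, this proves the last assertion, and also $\overline J\lesssim\overline B+F+\Delta$. With both bounds and $V_k\le J_k$, it gives $\overline B+F\lesssim\overline J+\Delta+\epsilon\overline B$. The last term is absorbed for small $c_0$. The argument applies to both systems, which proves~\eqref{eq:main}.
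\end{proof}

\section{Worst-case accuracy of the model}

We now ask what happens to the plain ratio $J/\hat J$, without the additive term. A \emph{steady state} is an invariant law of~\eqref{eq:za} with finite second moment, or a fixed point of the model. Both exist when $\mu L\le1/4$ (Appendix~D). We denote their EMSEs by $J$ and $\hat J$.

\begin{theorem}\label{th:worst}
Assume A1--A2, and let $\lambda=\gamma\sqrt T$.
\begin{itemize}
\item[(a)] For every $L$, $\bR$ and $\gamma>0$ there is $\mu_0>0$ such that, for all $\mu\le\mu_0$, all $\bw^\star$ and all steady states,
\[
\hat J/\sqrt\kappa\;\lesssim\;J\;\lesssim\;\sqrt\kappa\,\hat J .
\]
\item[(b)] For every sufficiently large $k$ there are $L$, $\bR$, $\gamma$ and $\bth$, with $\kappa\le k$, such that for $\bw^\star=\sqrt T\bth$ and all sufficiently small $\mu$,
\[
J\gtrsim TL\qquad\text{and}\qquad\hat J\lesssim TL/\sqrt k .
\]
There are other such parameters for which $J$ and $\hat J$ are exchanged.
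\end{itemize}
\end{theorem}

The model can thus predict an arbitrarily large gain over LMS when the true gain is bounded. It can also miss an arbitrarily large gain.

\subsection{Upper bound}
In a steady state of either system, $\bmm=\E\bW$ and $\bh=\E\sgn\bW$ form a constant reference, and $J=B+V$.

\begin{lemma}\label{lem:gap}
This reference satisfies $G\lesssim\sqrt\kappa\,J+o(1)$ as $\mu\to0$ with $L,\bR,\gamma$ fixed, uniformly in $\bth$.
\end{lemma}

\noindent The proof is in Appendix~D.

\begin{proof}[Proof of Theorem~\ref{th:worst}(a)]
In a steady state and with a constant reference, $\cE_n$ is bounded. Averaging~\eqref{eq:diss} then gives~\eqref{eq:two} without the bars. Take the reference provided by one system, whose EMSE is $J$. The second bound in~\eqref{eq:two}, applied to this system, gives $F\lesssim\sqrt\kappa J+o(1)$. Since the scaled $F$ is positive and independent of $\mu$ and $\bth$, we get $F+G\lesssim\sqrt\kappa J$ for small $\mu$. Now apply the first bound to the other system, with the same reference. Its EMSE is at most $2B+2D\lesssim B+F+G\lesssim\sqrt\kappa J$.
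\end{proof}

\subsection{Examples attaining the bound}
The examples exploit the different responses of a Laplace tap and a Gaussian tap to a constant force. For $|h|<1$ and a standard Brownian motion $b$, consider
\begin{equation}\label{eq:tilt}
d\xi=-\gamma(\Sg\xi-h)\,dt+\sqrt2\,db .
\end{equation}
For the algorithm, the invariant density is proportional to $e^{-\gamma(|x|-hx)}$. For the model, let $\varphi$ be the standard normal density and define $u$ by $2\int_0^u\varphi=h$. The invariant law is then Gaussian, with standard deviation $1/(2\gamma\varphi(u))$ and mean $u$ times as large. In both cases the mean is $\psi(h)/\gamma$, where
\[
\psi(h)=\frac{2h}{1-h^2}\ \text{ for the algorithm},\qquad \psi(h)=\frac{u}{2\varphi(u)}\ \text{ for the model},
\]
and the variance is $\tau(h)/\gamma^2$ for a function $\tau$ of $h$ alone. Both functions $\psi$ are odd increasing homeomorphisms from $(-1,1)$ onto $\mathbb R$. Their slopes at zero are $2$ and $\pi/2$.

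\begin{lemma}\label{lem:mf}
Let $\bh\in(-1,1)^L$ and $\bmm=\psi(\bh)/\gamma$ satisfy $\bR(\bmm-\bth)+\gamma\bh=\cb0$. For any initial condition allowed in Lemma~\ref{lem:diss}, as $\mu\to0$,
\[
\limsup_{n\to\infty}\frac1n\sum_{j<n}\E\|\bW_j-\bmm\|_R^2\lesssim\gamma^{-2}\sum_i\tau(h_i)+\|\bR^{1/2}-\bI\|_F^2+o(1).
\]
\end{lemma}

\noindent The proof is in Appendix~E.

\begin{proof}[Proof of Theorem~\ref{th:worst}(b)]
Number the two systems in either order, with responses $\psi_1$ and $\psi_2$. The ratio $\psi_1^{-1}(\psi_2(g))/g$ tends to $1$ as $g\to1$, and to $(\pi/4)^{\pm1}$ as $g\to0$. Choose $g_1,g_2\in(0,1)$ such that it is smaller at $g_1$ than at $g_2$. For a small fixed $t>0$, define in $\mathbb R^2$
\[
\bd=t\,(1/g_1,\,-1/g_2)^\top,\qquad \bh=\psi_1^{-1}\big(\psi_2(\bg)+\bd\big),\qquad \be=\bg-\bh .
\]
Then $\bd^\top\bg=0$ and $\bd^\top\be=-\bd^\top\bh>0$. These vectors are fixed once and for all. With $\be_\perp$ a unit vector orthogonal to $\be$, and $\gamma\ge1$, put
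\[
\bH^{-1}=\frac{\bd\bd^\top}{\bd^\top\be}+\gamma^{-2}\be_\perp\be_\perp^\top .
\]
Then $\bH\bd=\be$. The trace of $\bH^{-1}$ is of order $1$ and its determinant is of order $\gamma^{-2}$. The eigenvalues of $\bH$ are therefore of orders $1$ and $\gamma^2$.

Take $L\ge C\gamma^6$ even, and split the taps into two halves. Identify $\mathbb R^2$ with the vectors that are constant on each half, and let $\bR$ act on them as $\gamma^2\bH$. On the zero-sum vectors supported by half $j$, let $\bR$ be multiplication by $\rho_j$, where $\rho_j(1-2/L)+2\gamma^2H_{jj}/L=1$. Then $R_{ii}=1$ and $|\rho_j-1|\lesssim\gamma^4/L$. Hence $\bR>0$, $\kappa\asymp\gamma^4$, and $\|\bR^{1/2}-\bI\|_F^2\lesssim\gamma^4\lesssim L/\gamma^2$.

Let $\bth=\psi_2(\bg)/\gamma+\gamma\bR^{-1}\bg$. Lemma~\ref{lem:mf} applies to system~2 with the vector $\bg$. Because $\bR\bd=\gamma^2(\bg-\bh)$, it also applies to system~1 with the vector $\bh$. In both cases its right-hand side is $\lesssim L/\gamma^2$ for small $\mu$. The two values of $\|\bmm-\bth\|_R^2$ are
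\[
\frac L2\,\bh^\top\bH^{-1}\bh\ge\frac L2\,\bd^\top\be\gtrsim L,\qquad \frac L2\,\bg^\top\bH^{-1}\bg\lesssim\frac L{\gamma^2},
\]
with the products taken in $\mathbb R^2$. For large $\gamma$, the EMSE of system~1 is therefore $\gtrsim L$, and that of system~2 is $\lesssim L/\gamma^2$. Choose $\gamma=ck^{1/4}$.
\end{proof}

Lemma~\ref{lem:mf} also covers long-run averages from a deterministic start. The same examples thus show that $T\overline{\|\bh\|_1}$ cannot be removed from~\eqref{eq:main}. They are built for this purpose, and we do not claim such a failure for sparse systems.

\section{Conclusion}
Under A1--A2 and for $\mu L$ below a universal constant, the Gaussian model predicts the time-averaged EMSE of ZA-LMS within a universal factor whenever its prediction exceeds a universal multiple of $\Delta$. Without that condition, its small-step steady-state error can be a factor of order $\sqrt\kappa$, and no more. We have not optimized the constants, and those given by the proofs are large. Bounds at individual iterations and tapped-delay-line regressors are not covered.

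\section*{Appendix A: proof of Lemma~\ref{lem:form}}
For the algorithm, \eqref{eq:W} is~\eqref{eq:za} with $\bnu_n=\mu(\bR-\bx_n\bx_n^\top)(\bW_n-\bth)$. By Isserlis' theorem, its $i$-th entry has variance $\mu^2(J_n+\E[\bR(\bW_n-\bth)]_i^2)\le2\mu^2J_n$. It is uncorrelated with $\zeta_n\bx_n$ because $\zeta_n$ is independent of $(\bx_n,\bW_n)$ and centered.

For the model, apply this step to a Gaussian $\bW_n$ and write $\sgn\bW_n=\Sg\bW_n+\cb r$. By~\eqref{eq:S}, $\cb r$ is centered and uncorrelated with $\bW_n$, and its entries have variance at most one. The two noise terms are centered given $\bW_n$, so they are uncorrelated with $\bW_n$ and $\cb r$. The first two moments are thus unchanged if we replace $\zeta_n$ by $1$, and $\bnu_n-\mu\gamma\cb r$ by an independent centered Gaussian vector with the same covariance. The result is Gaussian, and induction completes the proof. \qed

\section*{Appendix B: proof of Lemma~\ref{lem:aux}}
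All the matrices involved are nonnegative functions of $\bR$. Comparing eigenvalues gives
\begin{equation}\label{eq:mat}
\bM\le\bI,\quad \bM\le\bR/\omega,\quad \bR^\circ\le\tfrac\omega4\bI,\quad (\bR^\circ)^2\le\omega\bR\bM,\quad 0\le\bR-\bR^\circ\le2\bR\bM,\quad \bQ\le\bR\bM .
\end{equation}

\emph{Proof of~\eqref{eq:size}.} Since $\Cov\bq=\bM$, we have $\E\|\bq\|_R^2=F_0$, $\E\|\bv\|_R^2\le F_0$ and $\E\|\bv\|^2=\tr\bM^3$. If $\omega\ge1$, then $\tr\bM^3\le F_0$. If $\omega<1$, convexity of $r^2/(r+1)$ and $\sum_kr_k=L$ give $F_0\ge L/2\ge\frac12\tr\bM^3$. Also, $\E\|\bxi\|^2\le2\gamma^{-2}\tr(\bR^\circ)^2\lesssim F_0$.

It remains to bound $\E\|\bxi\|_R^2$. Each $\xi_i(t)$ is a function of $\xi_i(0)$ and of the path $N_i^\circ$. Hence $\bar\xi_i=\E\{\xi_i(t)\mid\bN\}$ is a centered functional of $N_i^\circ$ alone. Let $\varrho_{ij}$ be the correlation coefficient of $N_i^\circ$ and $N_j^\circ$. The Wiener chaos expansion~\cite{Janson} gives
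\[
\E\,\bar\xi_i\bar\xi_j=\sum_{k\ge1}\varrho_{ij}^k\,K^{(k)}_{ij},
\]
where $\cb K^{(k)}$ is the Gram matrix of the kernels of order $k$. The independent initial values only add a nonnegative diagonal matrix to this covariance. Factor out one power of $\varrho_{ij}$. By the Schur product theorem,
\[
\Cov\bxi=\bR^\circ\circ\cb\Gamma\quad\text{with}\quad\cb\Gamma\ge0,\qquad \Gamma_{ii}=\E\xi_i^2/R_{ii}^\circ\le2/\gamma^2 .
\]
The same theorem and~\eqref{eq:mat} give $\Cov\bxi\le\frac\omega4\,\bI\circ\cb\Gamma\le\frac{\omega}{2\gamma^2}\bI$. Therefore
\[
\E\|\bxi\|_R^2=\sum_{i,j}(R_{ij}^\circ)^2\Gamma_{ij}+\tr\{(\bR-\bR^\circ)\Cov\bxi\}\le\frac{2\omega}{\gamma^2}F_0+\frac{\omega}{\gamma^2}F_0\lesssim F_0 .
\]

\emph{Proof of~\eqref{eq:tap}.} If $R_{ii}^\circ<1/4$, then $[\bR\bM]_{ii}>3/8$ by~\eqref{eq:mat}. In that case $\gamma\E|v_i|\le\gamma/\sqrt\omega=1/50\le3d_i$, which gives both estimates.

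Now let $R_{ii}^\circ\ge1/4$. Write $v_i(t)=v^\parallel+v^\perp$, where
\[
v^\parallel=\E\{v_i(t)\mid N_i^\circ\}=\frac1{R_{ii}^\circ}\int_0^t\big[\bQ\,e^{-(\bR+\omega\bI)(t-s)}\big]_{ii}\,dN_i^\circ(s).
\]
The integrand lies between $0$ and $Q_{ii}e^{-\omega(t-s)}$. So the variance of $v^\parallel$ is at most $Q_{ii}^2/(\omega R_{ii}^\circ)$, and $\gamma\E|v^\parallel|\le2d_i$. The centered Gaussian variable $v^\perp$ is independent of the whole path of $\xi_i$. This proves the first estimate.

The function $x\mapsto\E|\xi_i+x|$ is even, with second derivative at most $1/s_i$. Thus
\[
\gamma\big(\E|\xi_i+v^\perp|-\E|\xi_i|\big)\le\frac{\gamma[\bM^3]_{ii}}{2s_i}\le\frac{2\gamma^2}{\omega}[\bR\bM]_{ii}\le2d_i .
\]
Adding $\gamma\E|v^\parallel|$ proves the second estimate. Finally, $\gamma\E|\xi_i|=R_{ii}^\circ\le1$ and $d_i\le1/50$. \qed

\section*{Appendix C: proof of Lemma~\ref{lem:diss}}
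On $[t_n,t_{n+1})$, take $a_i=(1-|[\bh_n]_i|)^{1/2}$ in~\eqref{eq:aux}, and put $\bA=\operatorname{diag}(a_i)$. Let
\[
\bdel_n=\bZ_n-\bet(t_n),\qquad P_n=\E\,\bxi(t_n)^\top\bv(t_n).
\]
Fix $n$ and omit it from the notation. Auxiliary processes written without an argument outside an integral are evaluated at $t_n$. Set $\Xi=G+\epsilon(D+F_0)$.

\emph{Averaging over one step.} Continue~\eqref{eq:aux} beyond $t_n$ with $\bA$ held fixed. This continuation and $\bW_n$ are jointly independent of $\zeta_n$. For any integrable function $f(s)$ of them,
\[
\E\int_0^{\mu\zeta_n^2}f(s)\,ds=\mu\,\E f(U),
\]
where $U$ is an independent time with density $\mathbb P(\mu\zeta_n^2>s)/\mu$. We have $\E U\le3\mu/2$ and $\E U^2\le5\mu^2$. A prime marks the value of the continuation at $t_n+U$. Lemma~\ref{lem:aux} applies conditionally on $\zeta_0,\dots,\zeta_{n-1}$ and $U$.

Subtracting~\eqref{eq:aux} and the reference from~\eqref{eq:W} gives
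\[
\bdel_{n+1}-\bdel_n=-\mu\big[\bR\bZ+\gamma(\Sg\bW-\bh)\big]+\int_{t_n}^{t_{n+1}}\!(\bR\bq+\gamma\bA^2\Sg\bxi)\,dt+(\bI-\bA)\int_{t_n}^{t_{n+1}}\!d\bN^\circ+\bnu .
\]
Use $\|\bR\|\le L$, $(1-a_i)^2\le|h_i|$ and $J\le2B+2D$. The mean square of this increment is then
\[
\lesssim\mu^2L(D+F_0+J+\gamma^2)+\mu\|\bh\|_1\lesssim\mu\Xi .
\]
Its last two terms are uncorrelated with $\bdel_n$. Put $\bg=\bh+\bA^2\sgn\bxi'$, so that $\|\bg\|_\infty\le1$. By~\eqref{eq:S}, applied conditionally on $U$,
\begin{equation}\label{eq:en}
\frac{\E\|\bdel_{n+1}\|^2-\E\|\bdel_n\|^2}{2\mu}\le-\E\langle\bZ-\bet,\bZ-\bq'\rangle_R-\gamma\,\E\,\bdel^\top(\sgn\bW-\bg)+C\Xi .
\end{equation}

\emph{The sign term.} For real $w,p$ and $|g|\le1$, we have $-(w-p)(\sgn w-g)\le|p|-gp$. Apply this with $p=m_i+\eta_i$. Since $\eta_i$ and $\sgn\xi_i'$ are centered,
\[
\E\{|p|-g_ip\}\le|m_i|-h_im_i+|h_i|\,\E|\eta_i|+a_i^2\big(\E|\eta_i|-\E\{\eta_i\sgn\xi_i'\}\big).
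\]
The continuation of $\xi_i$ is a stationary scalar diffusion, hence reversible. Its drift has mean absolute value at most $\gamma$, so
\[
\E\{\xi_i\sgn\xi_i'\}=\E\{\xi_i'\sgn\xi_i\}\ge\E|\xi_i|-\gamma\E U .
\]
Using~\eqref{eq:tap} and summing over $i$, we obtain
\begin{equation}\label{eq:sign}
-\gamma\,\E\,\bdel^\top(\sgn\bW-\bg)\le\tfrac7{50}F_0+C\Xi .
\end{equation}

\emph{The quadratic term.} The vectors $\bet$ and $\bq'$ are centered. Hence~\eqref{eq:size} gives
\begin{equation}\label{eq:quad}
\E\langle\bZ-\bet,\bZ-\bq'\rangle_R\ge D-C\sqrt{VF_0}+\E\langle\bet,\bq'\rangle_R .
\end{equation}
We first replace $\bet$ by $\bet'$. Bounding the drift and noise terms of~\eqref{eq:aux} separately, and using~\eqref{eq:mat},
\[
\E\|\bet'-\bet\|_R^2\lesssim\epsilon^2(F_0+\gamma^2)+\mu\tr\{\bR\bA\bR^\circ\bA\}+\mu\tr\{\bR^2\bM^2\}\lesssim\epsilon(F_0+\gamma^2).
\]
By Young's inequality,
\begin{equation}\label{eq:shift}
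\E\langle\bet,\bq'\rangle_R\ge\E\langle\bet',\bq'\rangle_R-\tfrac1{20}F_0-C\Xi .
\end{equation}
Next, $\E\langle\bv',\bq'\rangle_R=\tr\bR\bM^2$, and It\^o's formula for $\bxi^\top\bv$ gives
\[
\frac{P_{n+1}-P_n}{\mu}=-\E\langle\bxi',\bq'\rangle_R-\gamma\sum_ia_i^2\,\E\{v_i'\sgn\xi_i'\}+2\sum_ia_iQ_{ii}.
\]
We have $1-a_i\le|h_i|$, $0\le Q_{ii}\le1$, and $\tr\bR\bM^2+2\tr\bQ=\tr\{\bR\bM(2\bI-\bM)\}\ge F_0$. With~\eqref{eq:tap}, this yields
\begin{equation}\label{eq:gain}
\E\langle\bet',\bq'\rangle_R\ge\tfrac{47}{50}F_0-2\|\bh\|_1-\frac{P_{n+1}-P_n}{\mu}.
\end{equation}

\emph{Conclusion.} Put $\cE_n=\E\|\bdel_n\|^2-2P_n+CF_0$. By~\eqref{eq:size}, it has the stated bounds for a suitable $C$. Combining~\eqref{eq:en}--\eqref{eq:gain},
\[
\frac{\cE_{n+1}-\cE_n}{2\mu}+D+\tfrac34F_0\le C\sqrt{VF_0}+CG+C\epsilon(D+F_0).
\]
For $C\epsilon\le1/4$, this implies~\eqref{eq:diss}. \qed

\section*{Appendix D: steady states and proof of Lemma~\ref{lem:gap}}
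\emph{Existence.} For $\epsilon\le1/4$, expanding one step of the algorithm gives
\[
\E\{\|\bW_{n+1}-\bth\|^2\mid\bW_n\}\le(1-\mu r_{\min}/2)\|\bW_n-\bth\|^2+b
\]
for some finite $b$. Given $\bW_n$, the output error and $\bx_n$ form a nondegenerate Gaussian vector. The transition density is therefore bounded below when both states lie in a compact set. This drift condition and this minorization give an invariant law with finite second moment~\cite[Th.~15.0.1]{MT}, and that law has a density.

For the model, consider the pairs of first and second moments with $\Cov\bW\ge2\mu\bR$ and $\E\|\bW-\bth\|^2\le b'$. This set is compact and convex. For large $b'$, the model maps it continuously into itself, so Brouwer's theorem gives a fixed point.

\emph{A variance identity.} Consider a steady state of either system, and let $u_i$ be the one-step increment of $W_i$. Since $\bR(\bmm-\bth)=-\gamma\bh$, Lemma~\ref{lem:form} gives
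\begin{equation}\label{eq:inc}
\E\{u_i\mid\bW\}=-\mu\big([\bR(\bW-\bmm)]_i+\gamma(\Sg W_i-h_i)\big),\qquad \E(u_i-\sqrt{2\mu}\,\zeta x_i)^2\lesssim\mu^2(J+\gamma^2).
\end{equation}
Let $f_i=\Cov(W_i,[\bR\bW]_i)$, so that $\sum_if_i=V$. Invariance of the variance of $W_i$ reads
\begin{equation}\label{eq:vir}
\gamma(\E|W_i|-h_im_i)+f_i=\E u_i^2/(2\mu).
\end{equation}
The first term is nonnegative, so summation gives $V\lesssim L+\epsilon(J+\gamma^2)$. Also $B\le\gamma^2L/r_{\min}$. Hence $J$ is bounded as $\mu\to0$, uniformly in $\bth$, and all the remainders below are uniform too. In particular, the right side of~\eqref{eq:vir} is $1+o(1)$. Put $k_i=\Cov(|W_i|,[\bR\bW]_i)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fk}
\sum_i(|f_i|+|k_i|)\le2\sqrt{(V/r_{\min})(r_{\max}V)}=2\sqrt\kappa\,V .
\end{equation}

\emph{The term $\|\bh\|_1$.} If $V\ge L/3$, then $\|\bh\|_1\le3V$. Otherwise, note that the first term of~\eqref{eq:vir} is $\gamma\Cov(W_i,\sgn W_i)$. Summing~\eqref{eq:vir} gives $L/2\le\gamma\sqrt{LV/r_{\min}}$ for small $\mu$. Since $\gamma^2\|\bh\|^2\le r_{\max}B$, we get $\|\bh\|_1\le\sqrt L\|\bh\|\le2\sqrt{\kappa VB}$. In both cases $\|\bh\|_1\lesssim\sqrt\kappa J$.

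\emph{The term $\gamma(\|\bmm\|_1-\bh^\top\bmm)$.} In view of~\eqref{eq:fk}, it suffices to prove
\begin{equation}\label{eq:goal}
\gamma(|m_i|-h_im_i)\lesssim|h_i|+|f_i|+|k_i|+o(1).
\end{equation}
If $|h_i|>1/2$, this follows directly from~\eqref{eq:vir}. If $|h_i|\le1/2$, then~\eqref{eq:vir} gives $\gamma\E|W_i|\le2+2|f_i|+o(1)$. A Gaussian variable with $|h_i|\le1/2$ satisfies $|m_i|\lesssim|h_i|\,\E|W_i|$, which proves~\eqref{eq:goal} for the model.

For the algorithm, let $s=|W_i+u_i|$ if the step changes the sign of $W_i$, and $s=0$ otherwise. Almost surely $W_i\ne0$, and
\begin{align*}
|W_i+u_i|-|W_i|&=u_i\sgn W_i+2s,\\
(W_i+u_i)|W_i+u_i|-W_i|W_i|&=2|W_i|u_i+(u_i^2-2s^2)\sgn W_i .
\end{align*}
Both left sides have mean zero. The first identity and~\eqref{eq:inc} give $\E s=O(\mu)$. Since $s\le|u_i|$, for every $K$ we have
\[
\E s^2\le K\sqrt\mu\,\E s+\E\{u_i^2;\,|u_i|>K\sqrt\mu\}.
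\]
By~\eqref{eq:inc}, $u_i/\sqrt\mu-\sqrt2\,\zeta x_i$ tends to zero in mean square. Letting $\mu\to0$ and then $K\to\infty$ shows that $\E s^2=o(\mu)$. The second identity now gives
\[
\gamma m_i=h_i(1+\gamma\E|W_i|)-k_i+o(1),
\]
and~\eqref{eq:goal} follows. The remaining term $\epsilon(B+\gamma^2)$ of $G$ is $o(1)$. \qed

\section*{Appendix E: proof of Lemma~\ref{lem:mf}}
Let $\xi_i$ be stationary solutions of~\eqref{eq:tilt} with parameters $h_i$ and independent initial values, driven by the entries of $\bR^{-1/2}\bN$. They are independent and have means $m_i$. Since $R_{ii}=1$,
\[
\E\|\bxi-\bmm\|_R^2=\gamma^{-2}\sum_i\tau(h_i).
\]
Put $\bdel_n=\bW_n-\bxi(t_n)$, and use the notation of Appendix~C with the constant reference $(\bmm,\bh)$. Then
\[
\bdel_{n+1}-\bdel_n=-\mu\big[\bR\bZ+\gamma(\Sg\bW-\bh)\big]+\gamma\int_{t_n}^{t_{n+1}}\!(\Sg\bxi-\bh)\,dt+(\bI-\bR^{-1/2})\int_{t_n}^{t_{n+1}}\!d\bN+\bnu .
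\]
The computation leading to~\eqref{eq:en}, and the same inequality for the sign term with $p=\xi_i$ and $g=\sgn\xi_i'$, give
\begin{align*}
\frac{\E\|\bdel_{n+1}\|^2-\E\|\bdel_n\|^2}{2\mu}\le{}&-\E\langle\bdel,\bZ\rangle_R+\gamma\sum_i\E\{|\xi_i|-\xi_i\sgn\xi_i'\}\\
&+C\|\bR^{1/2}-\bI\|_F^2+C\epsilon(D+B+\gamma^2).
\end{align*}
The sum does not depend on $n$. It tends to zero with $\mu$, by continuity of the paths and dominated convergence. Moreover, $\E\langle\bdel,\bZ\rangle_R\ge\frac12D-\frac12\E\|\bxi-\bmm\|_R^2$. Absorb $C\epsilon D$ and average over $n$. \qed

\end{document}
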